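# On the Limits of Optimal Bayesian Feature Selection in the Presence of Collinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian optimal Bayesian feature selection (OBFS) is strongly consistent when both class covariances have full rank. We determine how far this condition can be relaxed. With four or more features, it cannot be removed under any proper conjugate prior. We then prove two lower bounds for arbitrary priors, subject only to a mild condition on location and scale. First, in a block that satisfies an exact linear relation, no prior of full support can separate a decreasing mean shift $\Delta_n$ from no shift if $\sum_n\Delta_n^2/n<\infty$. Collinearity therefore raises the detection threshold from about $n^{-1/2}$ to about $(\log n)^{-1/2}$. Second, consistency at fixed shifts forces the prior mass at scale $\varepsilon$ around the truth to be *smaller* than $\exp(-\varepsilon^{-\alpha})$ for every $\alpha$. Both bounds are sharp. They are attained by explicit proper priors under which OBFS is strongly consistent with no rank condition.

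## 1. Introduction

Candidate biomarkers are often redundant. A measurement may enter a dataset under two names, a pathway score may be listed beside the genes it averages, and normalization may force a group of abundances to have a constant sum. A method built for prediction can discard such redundancy. A method built for discovery is supposed to report every feature connected with the condition under study, so its behavior on redundant features matters.

*Optimal Bayesian feature selection* (OBFS) is a method of the second kind (Dalton, 2013). It computes a posterior over partitions of the features into independent blocks, each labeled "good" if it differs between two classes and "bad" otherwise. Foroughi pour and Dalton (2019) proved strong consistency for blocks of size one. Foroughi pour and Dalton (2020) proved it for general blocks under normal-inverse-Wishart priors, assuming finite fourth moments, a balanced sample, and class covariances of full rank. They suggest in their conclusion that the rank condition might be relaxed. Their target, the unambiguous feature partition, is well defined without it.

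We show that the price of removing the condition is high, and we determine that price. The obstacle is simple. On a collinear block, the Gaussian likelihood can be increased without limit by shrinking one fitted variance, and only the prior resists. A model that pools $n$ points overcomes more of this resistance than two models fitted to $n/2$ points each. The label "bad" thus receives a reward that is unrelated to any difference between the classes. Under a standard conjugate prior, a marker shifted by less than two standard deviations is discarded forever if it is recorded twice.

Our main result, in Section 3, shows that no regular prior of full support escapes this effect. Regularity restricts only the prior's behavior under small changes of location and overall scale, and it allows an arbitrary prior on the correlation matrix. The rewards per sample point, summed over successive doublings of $n$, must diverge. As a result, a regularly varying sequence of shifts $\Delta_n\downarrow0$ can be detected in collinear blocks by some such prior if and only if
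$$\sum_n \Delta_n^2/n=\infty .$$
A shift of $(\log n)^{-1/2}$ can be detected, and a shift of $(\log n)^{-0.51}$ cannot. With full rank, $n\Delta_n^2/\log n\to\infty$ is enough. We also find the exact rate at which a regular prior must vanish near singular matrices for OBFS to be consistent, and we identify the conjugate scale hyperparameters that permit consistency.

The closest earlier result is the theorem of Foroughi pour and Dalton (2020). Recent consistency theory for Gaussian covariance selection, such as Nguyen and Hirose (2026), still assumes a positive-definite truth. Fernández and Steel (1999) showed that Bayesian inference in a continuous model can break down on samples of Lebesgue measure zero. Mulder et al. (2017) study *information inconsistency*, in which a conjugate Bayes factor fails to diverge as the evidence becomes overwhelming at a fixed sample size. That defect is cured by heavier prior tails, whereas the one studied here requires much lighter tails at the boundary. Our upper bound on prior mass also runs opposite to the lower bounds used to prove posterior consistency since Schwartz (1965). The idea of keeping a Gaussian likelihood away from singular covariances by a constraint or penalty comes from mixture estimation (Hathaway, 1985; Chen and Tan, 2009). We are not aware of an earlier lower bound on how steep such a barrier must be for model selection, or of the detection threshold above.

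## 2. Gaussian OBFS under General Priors

Let $F$ be a finite set of features. A sample of size $n$ has $n_y$ points in class $y=0,1$, and $\rho_n=n_0/n$. The features in $A\subseteq F$ have mean $\mu_y^A$ and covariance $\Sigma_y^A$ in class $y$. A *feature partition* $P$ is a partition of $F$ with each block labeled good or bad.

We divide the data into the *cells* of $P$. A good block $A$ gives two cells, one for each class, with priors $\Pi_0^A$ and $\Pi_1^A$. A bad block $A$ gives one cell containing all $n$ points, with prior $\Pi^A$. Each prior is a fixed distribution on pairs $(\mu,\Sigma)$ with $\Sigma$ positive definite. Priors are proper except in Theorem 4. Put
$$f_{a,H}(\mu,\Sigma)=|2\pi\Sigma|^{-1/2}\exp\left\{-\tfrac12\operatorname{tr}(H\Sigma^{-1})-\tfrac12(a-\mu)^T\Sigma^{-1}(a-\mu)\right\}.$$
Suppose cell $c$ has features $A_c$, prior $\Pi_c$, and $N_c$ points with sample mean $\hat\mu_c$ and sample covariance $\hat\Sigma_c$ (with divisor $N_c$). Its Gaussian marginal likelihood and the OBFS posterior are
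$$M_c=\int f_{\hat\mu_c,\hat\Sigma_c}^{\,N_c}\,d\Pi_c,\qquad \pi^*(P)\propto\pi(P)\prod_{c}M_c. \tag{2.1}$$
We drop the index $c$ when one cell is in view. We assume $\pi(P)>0$ for all $P$, as is necessary if every partition is to be recoverable. If some $M_c$ is infinite, the posterior is undefined and we count this as a failure.

The posterior $\pi^*(G)$ of a set of good features is obtained by summing (2.1). The *maximum number correct* (MNC) rule selects the features whose posterior probability of being good exceeds $1/2$.

In the *conjugate model*, each prior has density proportional to
$$|\Sigma|^{-(\kappa+|A|+2)/2}\exp\left\{-\tfrac12\operatorname{tr}(S\Sigma^{-1})-\tfrac{\nu}{2}(\mu-m)^T\Sigma^{-1}(\mu-m)\right\},$$
with $S\succ0$ and $\nu\ge0$. The hyperparameters carry the same indices as the prior. The prior is proper when $\nu>0$ and $\kappa>|A|-1$. Let
$$S^*=S+N\hat\Sigma+\frac{\nu N}{\nu+N}(\hat\mu-m)(\hat\mu-m)^T,\qquad d(A)=\frac{|A|(|A|+3)}2 .$$
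Then $M$ is a constant multiple of $\pi^{-N|A|/2}(\nu+N)^{-|A|/2}\,\Gamma_{|A|}\big(\tfrac{N+\kappa}{2}\big)|S^*|^{-(N+\kappa)/2}$. By Stirling's formula,
$$-2\log M=N|A|\log(2\pi e)+(N+\kappa)\log|S^*/N|+d(A)\log N+O(1), \tag{2.2}$$
where the error does not depend on the data.

## 3. Consistency without Full Rank

Join two features if they are correlated in at least one class. The blocks of the *unambiguous feature partition* $\bar P$ are the connected components of this graph. A block is good if its mean or covariance differs between the classes, and $\bar G$ is the union, possibly empty, of the good blocks.

A sample is *balanced* if $0<\liminf\rho_n\le\limsup\rho_n<1$ and, given the labels, the points are independent and are identically distributed within each class.

**Theorem 1** (Foroughi pour and Dalton, 2020, Theorem 3). *Under the conjugate model, suppose that fourth moments are finite, the sample is balanced with probability 1 (w.p. 1), and $\Sigma_0^F$ and $\Sigma_1^F$ have full rank. Then $\pi^*(\bar P)\to1$ w.p. 1.*

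The following example shows what goes wrong at, and close to, a singular covariance.

**Example 1.** Let the features be $Z+\sigma W$ and $Z-\sigma W$, where $Z\sim N(\pm\Delta/2,1)$ according to the class and $W\sim N(0,1)$ is independent of $Z$. Take $n_0=n_1$, and use conjugate priors with $S=I$ and $m=0$. Let $n\sigma^2\to\tau\in[0,\infty)$.

In the rotated coordinates $(\sqrt2Z,\sqrt2\sigma W)$, the matrix $S^*$ of a two-feature cell has diagonal entries $2N\operatorname{var}(Z)(1+o_P(1))$ and $1+2N\sigma^2+o_P(1)$, and off-diagonal entry $O_P(1)$. Here $\operatorname{var}(Z)$ is $1$ within a class and $1+\Delta^2/4$ in the pooled sample. By (2.2), partitions that separate the two features are negligible, and
$$\frac2n\log\frac{\pi^*(\text{one good block})}{\pi^*(\text{one bad block})}\to\log\Big(1+\frac{\Delta^2}4\Big)-\log\frac{2+2\tau}{1+2\tau}$$
in probability. Both features are discarded if $\Delta^2<4/(1+2\tau)$. For an exact duplicate this happens whenever $\Delta<2$. For a noisy duplicate Theorem 1 applies, but the error persists at sample sizes of order $\sigma^{-2}$.

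To treat general priors we need two definitions.

**Definition 1.** Let $\Pi_{b,t}$ be the law of $(\mu+b,t\Sigma)$ when $(\mu,\Sigma)\sim\Pi$. The prior $\Pi$ is *regular* if for every $j>1$ there are $K,\delta>0$ such that $\Pi_{b,t}\ll\Pi$ and $\|d\Pi_{b,t}/d\Pi\|_{L^j(\Pi)}\le K$ whenever $\|b\|\le\delta$ and $1\le t\le1+\delta$.

Regularity forbids an abrupt cutoff toward nearby means or *larger* variances. It holds if the laws $\Pi_{b,t}$ lie in an exponential family with an open natural parameter space and their parameters $\lambda_{b,t}$ are continuous. Indeed, $j\lambda_{b,t}+(1-j)\lambda_{0,1}$ then stays near $\lambda_{0,1}$. This covers proper normal-inverse-Wishart priors. It also covers a normal mean combined with an independent Wishart, inverse-Wishart, or matrix log-normal covariance (Leonard and Hsu, 1992).

Density ratios factor over independent components. So regularity also holds for separation priors (Barnard et al., 2000) with a normal mean, independent log-normal, gamma or half-$t$ standard deviations, and *any* independent prior on the correlation matrix.

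**Definition 2.** Fix a mean $\mu_\circ$ and covariance $\Sigma_\circ$ on $F$, and a vector $v\neq0$ in the range of $\Sigma_\circ$. Let $\mathcal N(\Delta)$ be the pair of class distributions $N(\mu_\circ,\Sigma_\circ)$ and $N(\mu_\circ+\Delta v,\Sigma_\circ)$. A model *resolves* a positive sequence $(\Delta_n)$ at $(\mu_\circ,\Sigma_\circ,v)$ if, for every deterministic balanced sequence of labels, $\pi^*(\bar P)\to1$ in probability in both of the following cases:

1. The sample of size $n$ is drawn from $\mathcal N(0)$.
2. The sample of size $n$ is drawn from $\mathcal N(\Delta_n)$.

In each case $\bar P$ is the unambiguous partition of the pair being sampled. A model for which Theorem 1 holds without the rank condition must resolve every constant sequence.

We measure prior mass near the truth on a block $A$ by the sets
$$\mathcal U_\varepsilon=\{(\mu,\Sigma):\ \|\mu-\mu_\circ^A\|\le\varepsilon,\ \ \Sigma_\circ^A+\varepsilon I\preceq\Sigma\preceq\Sigma_\circ^A+2\varepsilon I\}.$$
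These have nonempty interior and volume proportional to $\varepsilon^{d(A)}$.

Our main result is the following lower bound. Part (i) shows that a regular prior of full support cannot resolve a decreasing sequence with $\sum\Delta_n^2/n<\infty$. Part (ii) rules out consistency for every regular prior whose density on $\mathcal U_\varepsilon$ is at least $\exp(-\varepsilon^{-\alpha})$ for some $\alpha$. This includes the exponential-family priors above, and the separation priors with the correlation prior of Lewandowski et al. (2009). The three priors of a block need not be related to one another.

**Theorem 2.** *Let $A$ be a connected component of the correlation graph of $\Sigma_\circ$ such that $\Sigma_\circ^A$ is singular and $v^A\ne0$. Suppose $\Pi^A$, $\Pi_0^A$ and $\Pi_1^A$ are regular, and let $\Pi$ be any one of them.*

*(i) If the model resolves a nonincreasing sequence with $\sum_n\Delta_n^2/n<\infty$, then $\Pi(\mathcal U_\varepsilon)=0$ for all small $\varepsilon$.*

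*(ii) If the model resolves every sufficiently small constant sequence, then for every $\alpha>0$ we have $\Pi(\mathcal U_\varepsilon)\le\exp(-\varepsilon^{-\alpha})$ for all small $\varepsilon$.*

*If $A=F$ and every proper principal submatrix of $\Sigma_\circ$ is nonsingular, then (i) and (ii) remain true when Definition 2 only requires MNC to select $\bar G$ with probability tending to $1$.*

*Proof.* For $s>0$, define
$$g(s)=\frac1s\log\int f_{\mu_\circ^A,\Sigma_\circ^A}^{\,s}\,d\Pi^A\in(-\infty,\infty].$$
Define $g_0$ and $g_1$ in the same way from $\Pi_0^A$ and $\Pi_1^A$, and let $h=(g_0+g_1)/2$. Since $L^s$ norms increase with $s$, all four functions are nondecreasing.

We claim that there are $\Delta^*,C>0$ with the following property. If $(\Delta_n)$ is nonincreasing, eventually at most $\Delta^*$, and resolved, then
$$\max\{g(s),g_0(s),g_1(s)\}\le C\sum_{n\le s}\frac{\Delta_n^2}{n}+O(1). \tag{3.1}$$
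Steps 1–3 prove the claim, Step 4 deduces (i) and (ii), and Step 5 treats MNC. The constant $C$ may change from line to line, but it never depends on $(\Delta_n)$. Fix $q>1$ with $q^6=1.02$.

**Step 1.** Consider the pooled cell and the two class cells of $A$, under either case of Definition 2. Since $v^A$ lies in the range of $\Sigma_\circ^A$, all points lie in $\mu_\circ^A+\operatorname{range}\Sigma_\circ^A$. The pooled covariance is
$$\hat\Sigma=\rho_n\hat\Sigma_0+(1-\rho_n)\hat\Sigma_1+\rho_n(1-\rho_n)(\hat\mu_1-\hat\mu_0)(\hat\mu_1-\hat\mu_0)^T. \tag{3.2}$$
Hence, with probability tending to $1$, each of the three cells satisfies
$$\|\hat\mu_c-\mu_\circ^A\|\le C(\Delta_n+n^{-1/3}),\qquad t^{-1}\Sigma_\circ^A\preceq\hat\Sigma_c\preceq t\Sigma_\circ^A,$$
where $t=1+C(\Delta_n^2+n^{-1/3})$. If $\Delta^*$ is small enough, Lemma 1 below applies in both directions. Writing $g_c$ for the function belonging to the cell, we obtain
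$$g_c(N_c/q)-Ce_n\le\frac{\log M_c}{N_c}\le g_c(qN_c)+Ce_n,\qquad e_s:=\Delta_{\lceil s\rceil}^2+s^{-1/3}. \tag{3.3}$$
The error is quadratic in $\Delta_n$ because the bound in Lemma 1 does not depend on the size of the translation.

**Step 2.** Use three periodic label sequences, with $\rho_n=1/4$, $1/2$ and $3/4$ whenever $4$ divides $n$. For each of them, for each case of Definition 2, and for all large $n$, there is a sample on which (3.3) holds and $\pi^*(\bar P)\ge1/3$. On this sample the marginal likelihoods $M,M_0,M_1$ of $A$ are finite. By (3.3), $g$, $g_0$ and $g_1$ are therefore finite everywhere.

Compare $\bar P$ with the partition obtained by changing the label of $A$. This gives $M_0M_1\le CM$ under $\mathcal N(0)$, and $M\le CM_0M_1$ under $\mathcal N(\Delta_n)$.

For large $s$, apply the first inequality at a multiple $n$ of $4$ in $[qs,q^2s]$. By (3.3),
$$\rho\, g_0(\rho s)+(1-\rho)\,g_1((1-\rho)s)\le g(q^3s)+Ce_s,\qquad \rho\in\{1/4,3/4\}.$$
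Apply the second inequality with $\rho_n=1/2$ at a multiple $n$ of $4$ in $[q^4s,q^5s]$. This gives
$$g(q^3s)\le h(0.51s)+Ce_s. \tag{3.4}$$
These inequalities no longer involve the sample. Averaging over the two values of $\rho$ and using (3.4),
$$\tfrac14h(s/4)+\tfrac34h(3s/4)\le h(0.51s)+Ce_s. \tag{3.5}$$

**Step 3.** Let $\beta=1.45$, and choose $s$ with $0.51s=\beta^j$. Then $3s/4\ge\beta^{j+1}$ and $s/4\ge\beta^{j-2}$. In terms of the increments $D_j=h(\beta^{j+1})-h(\beta^j)\ge0$, inequality (3.5) implies
$$3D_j\le D_{j-1}+D_{j-2}+Ce_{\beta^j}$$
for all $j\ge j_0$. Sum over $j_0\le j\le J$. Each increment appears with coefficient $3$ on the left and at most $2$ on the right, so
$$h(\beta^{J+1})\le O(1)+C\sum_{j=j_0}^Je_{\beta^j}\le O(1)+C\sum_{n\le\beta^J}\frac{\Delta_n^2}{n}.$$
The last inequality uses the monotonicity of $\Delta_n$. Since $g_0$ and $g_1$ are bounded below on $[1,\infty)$, each satisfies a bound of the same form. By (3.4), so does $g$. This proves (3.1).

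**Step 4.** Let $\varepsilon\le1$. On $\mathcal U_\varepsilon$ we have $\operatorname{tr}(\Sigma_\circ^A\Sigma^{-1})\le|A|$ and $(\mu-\mu_\circ^A)^T\Sigma^{-1}(\mu-\mu_\circ^A)\le1$. Also $|\Sigma|\le C\varepsilon$, because $\Sigma_\circ^A$ is singular. Thus $f_{\mu_\circ^A,\Sigma_\circ^A}\ge\varepsilon^{-1/2}/C$ on $\mathcal U_\varepsilon$. If $g_\Pi$ is the function belonging to $\Pi$, Markov's inequality gives
$$\Pi(\mathcal U_\varepsilon)\le\big(C\varepsilon^{1/2}e^{g_\Pi(s)}\big)^s\qquad\text{for all }s>0. \tag{3.6}$$

In case (i), $g_\Pi$ is bounded above by (3.1). Letting $s\to\infty$ in (3.6) proves (i).

In case (ii), (3.1) gives $\limsup g_\Pi(s)/\log s\le C\Delta^2$ for every small $\Delta$, so $g_\Pi(s)=o(\log s)$. Take $s=\varepsilon^{-\alpha}$. The base in (3.6) is then $\varepsilon^{1/2-o(1)}$, which is below $1/e$ for small $\varepsilon$. This proves (ii).

**Step 5.** Suppose $A=F$, all proper principal submatrices are nonsingular, and MNC is correct with probability tending to $1$. If $g$, $g_0$ and $g_1$ are bounded above, then (3.1) already holds.

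Otherwise, by (3.3), one of the two partitions with a single block satisfies $n^{-1}\log\prod_cM_c\to\infty$ in probability. In every other partition the sample covariances are bounded away from singularity. Bounding each $M_c$ by the maximized likelihood gives $\prod_cM_c\le e^{O(n)}$ for those partitions. The posterior therefore concentrates on the two single-block partitions, and correctness of MNC implies $\pi^*(\bar P)\ge1/3$ with probability tending to $1$. Step 2 used nothing more. ∎

We now construct priors that attain both bounds. Let $\gamma$ be a continuous, positive, slowly varying function on $[1,\infty)$, and suppose that
$$\xi(t)=\int_1^t\frac{\gamma(s)}{s}\,ds\to\infty.$$
Define $V$ on $[0,\infty)$ by $V(0)=0$ and $V'=\xi^{-1}$. In the *barrier model* with index $\gamma$, every cell has the following prior: $\mu\sim N(0,I)$, and independently $\Omega=\Sigma^{-1}$ has density proportional to
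$$\exp\{-\operatorname{tr}V(\Omega)\}$$
on the positive-definite cone. For instance, $\gamma\equiv1$ gives the density $\exp(-\operatorname{tr}e^{\Omega})$. A linear $V$ would give an inverse-Wishart prior on $\Sigma$.

These priors are proper because $V'\ge1$, and they have full support. They are also regular. Since $V$ increases, the density of $\Omega/t$ is at most $t^{|A|(|A|+1)/2}$ times that of $\Omega$ for $t\ge1$.

**Theorem 3.** *The following hold under any barrier model.*

*(i) If fourth moments are finite and the sample is balanced w.p. 1, then $\pi^*(\bar P)\to1$ w.p. 1, whatever the ranks of $\Sigma_0^F$ and $\Sigma_1^F$. More precisely, $1-\pi^*(\bar P)\le n^{-1/2+o(1)}$, and the posterior probability that a given feature of $\bar G$ is bad decays at least exponentially.*

*(ii) Every bounded sequence with $\Delta_n^2\ge\gamma(n)$ is resolved at every $(\mu_\circ,\Sigma_\circ,v)$.*

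The remaining proofs use some further notation. Write $\det^+$ for the product of the nonzero eigenvalues, and $\Sigma^+$ for the pseudoinverse. Let $(\mu_c,\Sigma_c)$ be the population moments of a cell. For a bad block, these are the moments of the mixture of the two classes with weights $\rho_n$ and $1-\rho_n$.

The kernel of $\Sigma_c$ does not depend on $\rho_n\in(0,1)$, and we let $k_c$ be its dimension. The points of the cell lie in $\mu_c+\operatorname{range}\Sigma_c$ w.p. 1. For a balanced sample, the strong law gives $\hat\Sigma_c-\Sigma_c\to0$. Hence $\hat\Sigma_c$ eventually has the same kernel as $\Sigma_c$, and
$$\hat\mu_c\text{ is bounded, and the nonzero eigenvalues of }\hat\Sigma_c\text{ are bounded away from }0\text{ and }\infty. \tag{3.7}$$

Call $P$ *compatible* if its blocks are uncorrelated in both classes and each bad block has the same mean and covariance in both classes. Write $P'\preceq P$ if every block of $P'$ lies in a block of $P$ and every good block of $P'$ lies in a good block of $P$. Then $P$ is compatible if and only if $\bar P\preceq P$.

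Finally, given positive numbers $\eta_n,\eta_{0,n},\eta_{1,n}$, define the score
$$L_n(P)=\sum_c\Big\{N_c\log{\det}^+\hat\Sigma_c+N_ck_c\log\eta_c+d(A_c)\log n\Big\}, \tag{3.8}$$
where $\eta_c=\eta_n$ for a pooled cell and $\eta_c=\eta_{y,n}$ for a cell of class $y$. In effect, $\eta_c$ replaces each zero eigenvalue. The reward for pooling one null direction is
$$b_n=\sum_yn_y\log(\eta_{y,n}/\eta_n).$$

*Proof of Theorem 3.* **Step 1.** Take $\eta_n=\eta(n)$ and $\eta_{y,n}=\eta(n_y)$, with the function $\eta$ of Lemma 2. Since $\sum_cN_c|A_c|=n|F|$ for every partition, that lemma gives
$$-2\log\frac{\pi^*(P)}{\pi^*(P')}=L_n(P)-L_n(P')+o(\log n). \tag{3.9}$$
It also gives $\eta_n\to0$, $\eta_{y,n}/\eta_n\to1$ and $0\le b_n=o(n\gamma(n))$. Lemma 4 with $P'=\bar P$ now proves (i), because a partition that labels a feature of $\bar G$ as bad is not compatible.

**Step 2.** Consider (ii). The case $\mathcal N(0)$ follows from (i). Generate the sample from $\mathcal N(\Delta_n)$ by adding $\Delta_nv$ to the class 1 points of a sample from $\mathcal N(0)$. Since $v$ lies in the range of $\Sigma_\circ$, the kernels are unchanged, and (3.7) and (3.9) still hold.

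Suppose $P$ has a bad block $B$ with $v^B\ne0$. On this block, $\hat\mu_1-\hat\mu_0=\Delta_nv^B+o(\Delta_n)$, because $\gamma(n)=n^{o(1)}$. Work on the common range of the three sample covariances. Equation (3.2), the matrix determinant lemma and the concavity of $\log\det$ give
$$n\log{\det}^+\hat\Sigma-\sum_yn_y\log{\det}^+\hat\Sigma_y\ge an\Delta_n^2$$
for some $a>0$ and all large $n$. Relabeling $B$ as good thus lowers the score by at least
$$an\Delta_n^2-|B|b_n-d(B)\log n,$$
which is eventually at least $an\Delta_n^2/2$. By (3.9), $\pi^*(P)\to0$.

**Step 3.** In each remaining partition, $v$ vanishes on all bad blocks. The shift then changes no sample covariance, so the score equals that of the unshifted sample. Let $P'$ be the unambiguous partition of $\mathcal N(\Delta_n)$, which does not depend on $n$. It is compatible with $\mathcal N(0)$. Every other remaining partition $P$ is either incompatible with $\mathcal N(0)$ or satisfies $P'\preceq P$. Lemma 4, applied to the unshifted sample, gives $\pi^*(P)/\pi^*(P')\to0$. ∎

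When $\Sigma_\circ$ has full rank, every $k_c$ is zero and $b_n$ plays no role. By Lemma 3, the same proof then shows that the conjugate model resolves every bounded sequence with $n\Delta_n^2/\log n\to\infty$. Without full rank, the exact thresholds are as follows.

**Corollary 1.** *Let $|F|\ge2$, and consider models whose priors are regular and have full support.*

*(i) Let $\Delta_n\downarrow0$ be regularly varying. Some model resolves $(\Delta_n)$ at every $(\mu_\circ,\Sigma_\circ,v)$ if and only if $\sum_n\Delta_n^2/n=\infty$.*

*(ii) Let $\omega:[1,\infty)\to[1,\infty)$. Some model satisfies both of the following if and only if $\log\omega(x)/\log x\to\infty$:*

- *The conclusion of Theorem 1 holds without the rank condition.*
- *For each of its priors $\Pi$ and each $(\mu_\circ,\Sigma_\circ)$, we have $\Pi(\mathcal U_\varepsilon)\ge e^{-\omega(1/\varepsilon)}$ for all small $\varepsilon$.*

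*Proof.* Necessity in both parts is Theorem 2, applied with a duplicated feature.

If the series in (i) diverges, then $\Delta_n$ has index zero. Let $\gamma$ be the linear interpolation of $\Delta_n^2$, and apply Theorem 3(ii).

For sufficiency in (ii), let $w(t)$ be the larger of $1$ and $\sup\{x:\omega(x)\le t^2\}$. Then $w(t)=t^{o(1)}$. Put
$$\gamma(t)=\inf_{a>0}\,\sup_{s\ge1}\,w(s)(t/s)^a\ \ge\ w(t).$$
As a function of $\log t$, the function $\log\gamma(t)$ is continuous, nondecreasing, concave and sublinear. So $\gamma$ is slowly varying, and $\xi\to\infty$ because $\gamma\ge1$. By (3.11) below, $\xi\ge\gamma\ge w$ eventually. Taking $t=\sqrt{\omega(x)}$ gives $\xi(t)\ge x$, and hence $V'(x)\le\sqrt{\omega(x)}$ for large $x$. Thus $V(x)\le x\sqrt{\omega(x)}=o(\omega(x))$. For some $a>0$ and all small $\varepsilon$, the barrier prior therefore satisfies
$$\Pi(\mathcal U_\varepsilon)\ge a\,\varepsilon^{d(A)}e^{-|A|V(1/\varepsilon)}\ge e^{-\omega(1/\varepsilon)}.$$
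Theorem 3(i) supplies consistency. ∎

Theorem 2 asks one model to work at three class proportions. One may hope to save the conjugate model by tuning it to a known proportion. The next theorem shows that the tuning is forced up to a choice of units, and that it is improper. For a matrix $\Lambda$ indexed by $F$, we write $\Lambda^A$ for its principal submatrix on $A$.

**Theorem 4.** *Consider the conjugate model, with improper priors allowed. Let $|F|\ge4$, and let the labels be independent, with class $y$ having probability $p_y\in(0,1)$.*

*(i) Suppose $\pi^*(\bar G)\to1$ in probability for every pair of Gaussian classes in which all features have positive variance. Then there is a positive diagonal matrix $\Lambda$ such that, whenever $|A|\ge2$,*
$$\nu^A=\nu_0^A=\nu_1^A=0,\qquad S^A=\Lambda^A,\qquad S_y^A=p_y\Lambda^A. \tag{3.10}$$
*In particular, no proper conjugate model has this property, and no conjugate model has it at two values of $p_0$.*

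*(ii) Suppose (3.10) holds for all $A$, and that $\kappa^A=\kappa$ and $\kappa_y^A=\kappa_y$ with $\kappa\ge\kappa_0+\kappa_1$. Then $\pi^*(\bar P)\to1$ w.p. 1 whenever fourth moments are finite.*

*Proof.* Steps 1–4 prove (i), and Step 5 proves (ii).

**Step 1.** Fix $A$ with $|A|\ge2$, a unit vector $u$ with support exactly $A$, and $\mu\in\mathbb R^F$. For $E\supseteq A$, with vectors restricted to $E$, define
$$t^E=u^TS^Eu+\nu^E\big(u^T(\mu-m^E)\big)^2,\qquad t_y^E=\frac{u^TS_y^Eu+\nu_y^E\big(u^T(\mu-m_y^E)\big)^2}{p_y}.$$
Take classes $N(\mu,\Sigma)$ and $N(\mu+w,\Sigma)$, where $u$ spans the kernel of $\Sigma$ and $w\perp u$.

If $P$ splits $A$, then all its cells are nonsingular, and $\log\prod_cM_c=O(n)$. If $A$ lies in a block $E$ of $P$, then Lemma 3 gives
$$-\frac2n\log\prod_cM_c=-\log n+|F|\log(2\pi e)+\tau(P)+J(P)+o(1).$$
Here $\tau(P)=\log t^E$ if $E$ is bad, and $\tau(P)=\sum_yp_y\log t_y^E$ if $E$ is good. The term $J(P)$ is the limit of $\sum_c(N_c/n)\log\det^+\Sigma_c$. Partitions that split $A$ are therefore negligible.

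Moreover, $J(P)$ is continuous in $(\Sigma,w)$ and vanishes at $(I-uu^T,0)$. Near that point, the posterior concentrates on partitions where $\tau$ takes its minimum value $\tau_{\min}$.

**Step 2.** Fix $E\supseteq A$, and let $z$ be the indicator vector of $E\setminus A$. Choose a small $w\ne0$ supported in $A$ and orthogonal to $u$, and put
$$\Sigma=I-uu^T+wz^T+zw^T.$$
Then $\bar G=E$. The features outside $A$ have the same nonsingular distribution in both classes. A partition with a good block disjoint from $A$ is therefore negligible compared with the one that relabels this block as bad, by Lemmas 3 and 4 applied to that block alone. Since $\pi^*(\bar G)\to1$, the posterior concentrates on partitions in which $E$ is a single good block. Hence
$$\sum_yp_y\log t_y^E=\tau_{\min}\qquad\text{for every }E\supseteq A.$$

**Step 3.** Now take $\Sigma=I-uu^T$, and let $w$ be the indicator vector of $F\setminus A$. Then $\bar G=F\setminus A$, so the posterior concentrates on partitions in which $A$ is a bad block. By Lemma 3 and (3.13), twice the log odds in favor of relabeling $A$ as good equals
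$$\sum_yn_y\log\frac{t^A}{t_y^A}+\sum_yn_y\log\frac{n_y}{np_y}+O(\log n).$$
The second sum is nonnegative. The first is a sum of $n$ independent and identically distributed terms, whose mean $\log t^A-\tau_{\min}$ is nonnegative. Unless these terms vanish identically, their sum exceeds $n^{1/3}$ with probability at least $1/2-o(1)$, contradicting consistency.

Thus $t^A=t_0^A=t_1^A$. By continuity, this is an identity of quadratic forms in $u\in\mathbb R^A$, for every $\mu$. It holds for every $A$ with $|A|\ge2$, including $F$. Step 2 with $E=A$ and $E=F$ now shows that all these forms are restrictions of the one with matrix
$$Q=S^F+\nu^F(\mu-m^F)(\mu-m^F)^T.$$

**Step 4.** Let $u_1,u_2$ be unit vectors with disjoint two-element supports $A_1,A_2$, and put $T_{ij}=u_i^TQu_j$. Take $\Sigma=I-u_1u_1^T-u_2u_2^T$ and a small $w\neq0$ supported in $A_1$ and orthogonal to $u_1$. Then $\bar G=A_1$.

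As in Step 1, partitions that split $A_1$ or $A_2$ are negligible, and the posterior concentrates on the minimizers of $\tau$ among the rest. By Lemma 3 and Step 3, whatever the labels,
$$\tau=\begin{cases}\log(T_{11}T_{22}-T_{12}^2)&\text{if }A_1\text{ and }A_2\text{ share a block},\\ \log(T_{11}T_{22})&\text{otherwise.}\end{cases}$$
If $T_{12}\ne0$, the posterior puts $A_1$ and $A_2$ in one block, and $\pi^*(\bar G)\to0$. So $T_{12}=0$.

Letting $u_1$ and $u_2$ tend to any two distinct coordinate vectors shows that $Q$ is diagonal for every $\mu$. Hence $\nu^F=0$ and $\Lambda=S^F$ is diagonal. Step 3 now gives (3.10).

**Step 5.** Multiplying the data by $\Lambda^{-1/2}$ preserves $\bar P$ and, by (2.2), reduces (ii) to the case $\Lambda=I$. Lemma 3 then gives (3.9) with
$$\eta_n=n^{-1-\kappa/n},\qquad\eta_{y,n}=p_y\,n_y^{-1-\kappa_y/n_y}.$$
Clearly $\eta_n\to0$ and $\eta_{y,n}/\eta_n\to1$ w.p. 1. By the law of the iterated logarithm for the labels,
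$$b_n=(\kappa-\kappa_0-\kappa_1)\log n+O(\log\log n).$$
Lemma 4 completes the proof. ∎

**Lemma 1.** *Let $\Pi$ be a regular prior on block $A$, and let $q>1$. There are $K,\delta>0$ such that*
$$\frac1s\log\int f_{a,H}^{\,s}\,d\Pi\le\frac1{qs}\log\int f_{a',H'}^{\,qs}\,d\Pi+\frac{|A|}2\log t+\frac{\log K}s$$
*whenever $s>0$, $\|a'-a\|\le\delta$, $1\le t\le1+\delta$ and $0\preceq H'\preceq tH$.*

*Proof.* Put $b=a'-a$. Since $H'\preceq tH$ and $t\ge1$, the definition of $f$ gives
$$f_{a,H}(\mu,\Sigma)\le t^{|A|/2}f_{a',H'}(\mu+b,t\Sigma).$$
Use Definition 1 with $j=q/(q-1)$. By Hölder's inequality,
$$\int f_{a,H}^{\,s}\,d\Pi\le t^{s|A|/2}\int f_{a',H'}^{\,s}\,d\Pi_{b,t}\le Kt^{s|A|/2}\Big(\int f_{a',H'}^{\,qs}\,d\Pi\Big)^{1/q}.\qquad∎$$

**Lemma 2.** *In a barrier model, define*
$$\psi(s)=\max_{x>0}\{s\log x-2V(x)\},\qquad\eta(s)=\exp\{-1-\psi(s)/s\}.$$
*For a cell satisfying (3.7) whose sample covariance has nullity $k$,*
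$$-2\log M=N|A|\log(2\pi e)+N\log{\det}^+\hat\Sigma+Nk\log\eta(N)+(d(A)+o(1))\log N.$$
*Further, $\eta(s)\downarrow0$. Uniformly in $1\le s\le n$, the nonnegative quantity $s\log(\eta(s)/\eta(n))$ is both $o(n)$ and $o(n\gamma(n))$.*

*Proof.* We use the following standard facts about slowly varying functions (Bingham et al., 1987, Sections 1.2, 1.3 and 1.5). Both $\gamma(t)$ and $\xi(t)$ are $t^{o(1)}$, and
$$\frac{\gamma(t)}{\xi(t)}\to0,\qquad\int_1^t\gamma(s)\,ds\sim t\gamma(t),\qquad\xi(2t)-\xi(t)\sim\gamma(t)\log2. \tag{3.11}$$
Also, Potter's bound gives $\gamma(t)\le2(n/t)^{1/2}\gamma(n)$ for all large $t\le n$.

By construction,
$$V(\xi(t))=\int_1^t\gamma(s)\,ds,\qquad V'(\xi(t))=t,\qquad V''(\xi(t))=t/\gamma(t).$$
The maximum defining $\psi(s)$ is attained at $x_s=\xi(t_s)$, where $2t_s\xi(t_s)=s$. Thus $t_s=s^{1+o(1)}$, $x_s=s^{o(1)}$ and $x_s\to\infty$.

Integrating out $\mu$ shows that $M$ is a constant multiple of
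$$(2\pi)^{-N|A|/2}N^{-|A|/2}\int_{\Omega\succ0} e^{\Phi(\Omega)}w(\Omega)\,d\Omega,$$
where
$$\Phi(\Omega)=\tfrac{N-1}2\log|\Omega|-\tfrac N2\operatorname{tr}(\hat\Sigma\Omega)-\operatorname{tr}V(\Omega)$$
and $w(\Omega)$ is the density at $\hat\mu$ of a centered Gaussian with covariance $I+(N\Omega)^{-1}$. We have $w\le1$. Also, $w$ is bounded below when the eigenvalues of $\Omega$ are bounded away from zero.

Let $E$ be symmetric with unit Frobenius norm, written in an eigenbasis of $\Omega$ with eigenvalues $z_i$. The second derivative of $-\Phi$ in direction $E$ is (Bhatia, 1997, Theorem V.3.3, applied to the gradient)
$$\sum_{i,j}\left\{\frac{N-1}{2z_iz_j}+\frac{V'(z_i)-V'(z_j)}{z_i-z_j}\right\}E_{ij}^2, \tag{3.12}$$
where the quotient means $V''(z_i)$ if $z_i=z_j$. Hence $\Phi$ is strictly concave.

Its maximizer $\Omega_*$ commutes with $\hat\Sigma$. The eigenvalue $x$ of $\Omega_*$ corresponding to an eigenvalue $\lambda$ of $\hat\Sigma$ solves $(N-1)/x=N\lambda+2V'(x)$. So $x=1/\lambda+O(1/N)$ if $\lambda>0$, and $x=x_{N-1}$ if $\lambda=0$. Since $\psi(N)-\psi(N-1)$ lies between $\log x_{N-1}$ and $\log x_N$,
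$$-2\Phi(\Omega_*)=N\log{\det}^+\hat\Sigma+N(|A|-k)-k\psi(N)+o(\log N).$$

Fix a small $\theta>0$, and let $N$ be large. On the Frobenius ball of radius $N^{-1/4}$ about $\Omega_*$, the eigenvalues are bounded away from zero. By (3.11), they are at most $\xi(2t_N)$. So (3.12) lies between $N^{1-\theta}$ and $N^{1+\theta}$ on this ball. Outside the ball, concavity gives
$$\Phi(\Omega)\le\Phi(\Omega_*)-\tfrac12N^{3/4-\theta}\|\Omega-\Omega_*\|_F,$$
and the contribution to the integral is negligible. Comparing with Gaussian integrals on the ball and letting $\theta\to0$,
$$\int e^{\Phi}w\,d\Omega=e^{\Phi(\Omega_*)}N^{-|A|(|A|+1)/4+o(1)}.$$
This proves the expansion.

Finally, $\psi(s)/s=\max_x\{\log x-2V(x)/s\}$ increases to infinity, so $\eta(s)\downarrow0$. Using $x_n$ as a trial point in $\psi(s)$ gives, for $s\le n$,
$$0\le s\log\frac{\eta(s)}{\eta(n)}\le2V(x_n)\sim2t_n\gamma(t_n)=n\,\frac{\gamma(t_n)}{\xi(t_n)}.$$
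This is $o(n)$ by (3.11). It is $o(n\gamma(n))$ because Potter's bound gives $\gamma(t_n)\le2(2\xi(t_n))^{1/2}\gamma(n)$, and $\xi(t_n)\to\infty$. ∎

**Lemma 3.** *Consider a cell of a balanced sample with finite second moments, under the conjugate model. Let the columns of $U$ be an orthonormal basis of the $k$-dimensional kernel of $\Sigma_c$, and put*
$$T=U^T\{S+\nu(\mu_c-m)(\mu_c-m)^T\}U,$$
*with $|T|=1$ if $k=0$. Then, w.p. 1,*
$$-2\log M=N|A|\log(2\pi e)+N\log{\det}^+\hat\Sigma+N\log|T|-k(N+\kappa)\log N+d(A)\log N+O(1).$$

*Proof.* We have $\hat\Sigma U=0$ and $U^T\hat\mu=U^T\mu_c$, and the latter vector does not depend on $n$. Let $\hat H$ be the restriction of $\hat\Sigma$ to its range. In an orthonormal basis adapted to the range and kernel,
$$S^*=\begin{pmatrix}N\hat H+O(1)&O(1)\\O(1)&T+O(1/N)\end{pmatrix}.$$
By (3.7) and the Schur complement formula, $|S^*|=N^{|A|-k}|\hat H|\,|T|\,(1+O(1/N))$. Substitute this into (2.2). ∎

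**Lemma 4.** *Suppose that fourth moments are finite, the sample is balanced, $\eta_n\to0$, $\eta_{y,n}/\eta_n\to1$, and $\liminf b_n/\log n\ge0$. Let $P'$ be compatible. Then the following hold w.p. 1.*

*(i) If $P$ is not compatible, then $\liminf\,(L_n(P)-L_n(P'))/n>0$.*

*(ii) If $P'\preceq P$ and $P\ne P'$, then $\liminf\,(L_n(P)-L_n(P'))/\log n\ge1$.*

*Proof.* For $\varepsilon>0$, put
$$J_P(\varepsilon)=\sum_c\frac{N_c}n\log|\Sigma_c+\varepsilon I|-\sum_y\frac{n_y}n\log|\Sigma_y^F+\varepsilon I|.$$
Since $\log|\Sigma_c+\varepsilon I|=\log\det^+\Sigma_c+k_c\log\varepsilon+O(\varepsilon)$, the hypotheses and the strong law give
$$(L_n(P)-L_n(P'))/n=J_P(\eta_n)-J_{P'}(\eta_n)+o(1).$$

Let $Q_y^\varepsilon$ be the Gaussian with mean $\mu_y^F$ and covariance $\Sigma_y^F+\varepsilon I$. Let $R_y^\varepsilon$ be the product of the Gaussians with moments $(\mu_c,\Sigma_c+\varepsilon I)$ over the cells of $P$ that contain the class $y$ points. In the formula for the Gaussian Kullback–Leibler divergence, the trace and mean terms average over the classes to $|F|$. Therefore
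$$J_P(\varepsilon)=2\sum_y\frac{n_y}n\,\mathrm{KL}(Q_y^\varepsilon\,\|\,R_y^\varepsilon).$$
This is zero exactly when $P$ is compatible.

Increasing $\varepsilon$ convolves both arguments with the same Gaussian, which cannot increase the divergence. Hence $J_P(\eta_n)\ge J_P(1)$ for large $n$. If $P$ is not compatible, $J_P(1)$ is a positive continuous function of $\rho_n\in(0,1)$, and so it is bounded away from zero along a balanced sample. This proves (i).

Now let $P$ be compatible. The points $x_i$ of each cell then share the moments $(\mu_c,\Sigma_c)$. By the law of the iterated logarithm, $\hat\mu_c-\mu_c$ and $\hat\Sigma_c-\Sigma_c$ are $O(\sqrt{\log\log n/n})$. Taylor expansion of $\log\det$ on the range of $\Sigma_c$ gives
$$N_c\log{\det}^+\hat\Sigma_c=\sum_{i\in c}\Big\{\log{\det}^+\Sigma_c+(x_i-\mu_c)^T\Sigma_c^+(x_i-\mu_c)-\operatorname{rank}\Sigma_c\Big\}+O(\log\log n). \tag{3.13}$$
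Both class covariances are block diagonal with respect to $P$. So the main term of (3.13), summed over the cells, is the same for all compatible partitions.

Let $k_y$ be the nullity of $\Sigma_y^F$, and let $k(P)$ be the total nullity of the bad blocks of $P$. Block diagonality also gives
$$\sum_cN_ck_c\log\eta_c=\sum_yn_yk_y\log\eta_{y,n}-k(P)\,b_n.$$
Writing $d(P)=\sum_cd(A_c)$, we conclude that
$$L_n(P)-L_n(P')=(k(P')-k(P))\,b_n+(d(P)-d(P'))\log n+O(\log\log n).$$
If $P'\preceq P$ and $P\ne P'$, then $P$ is compatible and is obtained from $P'$ by relabeling bad blocks as good and merging blocks. Neither operation increases $k$, and each increases $d$ by at least $1$. This proves (ii). ∎

## 4. Conclusion

The rank condition in the consistency theorem for OBFS can be removed, but at a cost that is now known. Within the conjugate family, with four or more features, the prior must be improper and matched to the class probabilities. Among regular priors, consistency for all balanced samples requires the mass near a collinear truth to vanish faster than $\exp(-\varepsilon^{-\alpha})$ for every $\alpha$. No stronger rate is required. Even the best regular priors of full support lose almost all sensitivity on collinear blocks, where the threshold for a shift is the divergence of $\sum_n\Delta_n^2/n$.

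These bounds concern posteriors computed from fixed priors on nonsingular Gaussian models. They do not say that the unambiguous partition is hard to learn by other means. For example, adding independent standard normal noise to every feature preserves $\bar P$ and restores full rank, so Theorem 1 applies to the perturbed data. Priors that depend on the sample, or that charge singular covariances, also lie outside Theorem 2, and we have not determined whether its regularity assumption can be dropped. For biomarker discovery, the results indicate that collinearity should be handled in the data or in the likelihood, since no choice of a fixed regular prior of full support restores the usual detection rate.
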